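\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\title{\bf\large A short proof of the recovery bound for $\ell_{p,q}$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Hu, Li, Meng, Qin and Yang proved that, under a group restricted eigenvalue condition, every point of a level set of the $\ell_{p,q}$ regularization problem lies within squared distance $O(\lambda^{\frac{2}{2-q}})$ of the group sparse solution. We prove this theorem in a few lines from the triangle inequality and H\"older's inequality. The argument needs no preliminary bound on the prediction error and no decomposition of the tail into blocks. It also removes a factor of two and makes the bound linear in the group sparsity for every $q\in(0,1]$, and the resulting inequality is sharp. As complements, we give short proofs of their local recovery bound and of their linear convergence rate for the proximal gradient method.\\

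\noindent{\bf Key words}\quad Group sparsity, $\ell_{p,q}$ regularization, restricted eigenvalue condition, recovery bound, oracle inequality, linear convergence.

\section{Introduction}
Many recovery problems ask for a solution of an underdetermined system $Ax=b$, with $A\in\R^{m\times n}$, whose nonzero components fill only a few of the groups of a known partition $\cG_1,\dots,\cG_r$ of $\{1,\dots,n\}$. Such a solution can be sought through the $\ell_{p,q}$ regularization problem
\begin{equation}\label{eq-P}
\min_{x\in\R^n}F(x):=\|Ax-b\|_2^2+\lambda\|x\|_{p,q}^q,
\qquad
\|x\|_{p,q}:=\Big(\sum_{i=1}^r\|x_{\cG_i}\|_p^q\Big)^{1/q},
\end{equation}
where $\lambda>0$ and $0<q\le1\le p$. This model contains the Lasso, the group Lasso and the nonconvex $\ell_q$ regularization problem. It was analyzed by Hu, Li, Meng, Qin and Yang \cite{HLMQY}. All references below to statements of \cite{HLMQY} are to its arXiv version of January 2016.

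\subsection{Global recovery bound}
Let $\bar x$ be a solution of $Ax=b$ with $S$ nonzero groups. A recovery bound controls the distance from $\bar x$ to the solutions of \eqref{eq-P}. For the Lasso, bounds of order $\lambda^2S$ on the squared distance are classical under a restricted eigenvalue condition \cite{BRT,GB}. The main theorem of \cite{HLMQY}, its Theorem 2.1, covers the whole range $0<q\le1\le p\le2$. It states that, if the group restricted eigenvalue $\phi_{p,q}(S,S)$ is positive (see Definition \ref{def-GREC}), then each $x^*$ with $F(x^*)\le F(\bar x)$ satisfies
\begin{equation}\label{eq-old}
\|x^*-\bar x\|_2^2\le 2\lambda^{\frac2{2-q}}S^{\theta}\big/\phi_{p,q}^{\frac4{2-q}}(S,S),
\qquad
\theta:=\frac{q-2}{q}+\frac{4(1-2^{-K})}{q(2-q)},
\end{equation}
where $K$ is the least integer with $2^{K-1}q\ge1$. The exponent $\theta$ equals $1$ if $1/q$ is a power of two, and lies strictly between $1$ and $\frac{3-q}{2-q}$ otherwise.

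The proof in \cite{HLMQY} runs through three lemmas and a proposition. It first derives an oracle inequality for the prediction error. It then applies the eigenvalue condition a second time to bound the error on $2S$ groups, estimates the other groups by cutting them into blocks, and adds the two bounds. Later, Li et al.\ \cite{LHLYJ} reached the order $\lambda^{\frac2{2-q}}S$ for all $q$ in a noisy model without groups; their analysis uses H\"older's inequality and imports the block lemma of \cite{HLMQY}. The same sequence of steps as in \cite{HLMQY} appears in the recent work of Hu, Wang and Yang \cite{HWY} on the $\ell_{1-2}$ penalty.

\subsection{The aim of the paper}
Our aim is to bound the whole error in one step. We measure it in the unit $\rho$ defined by $\phi^2\rho^2=\lambda\rho^q$, where $\phi$ is the restricted eigenvalue. In this unit, every group of the error outside the $S$ largest has norm at most one. Its squared norm is therefore at most its contribution to the penalty, which is already present in the inequality $F(x^*)\le F(\bar x)$. No separate tail estimate is needed.

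Several ingredients are standard. The passage from $F(x^*)\le F(\bar x)$ to a cone condition is that of \cite{BRT,HLMQY}. Replacing a support by the set of largest entries is customary for null space properties \cite[Chapter 4]{FR}, and is used in \cite[Proposition 2.1]{HLMQY} to compare cones. Comparing $t^2$ with $t^q$ on small entries is the idea behind Stechkin's estimate \cite[Proposition 2.3]{FR}. The step that we have not found in earlier work is to let the penalty term absorb the tail in the way just described.

\subsection{Main contributions}
\begin{enumerate}[(i)]
\item Under the hypotheses of \eqref{eq-old}, we give a self-contained proof of
\[
\|x^*-\bar x\|_2^2\le \lambda^{\frac2{2-q}}S\big/\phi_{p,q}^{\frac4{2-q}}(S,S).
\]
This implies \eqref{eq-old}, and equality can occur for all $p$, $q$, $S$ and $\lambda$. The oracle inequality becomes a corollary.
\item We shorten the proof of the local recovery bound \cite[Theorem 2.2]{HLMQY}. The path is built as in \cite{HLMQY}, but a Lipschitz estimate replaces the subderivative calculus.
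\item We obtain the linear rate of \cite[Theorem 3.2]{HLMQY} from one contraction estimate. The argument also covers a degenerate case that is missed in \cite[Lemma 3.2]{HLMQY}. As in \cite{HLMQY}, the mere convergence of the iterates is quoted from the Kurdyka--{\L}ojasiewicz theory.
\end{enumerate}
The three proofs are independent of one another, and none uses a result of \cite{HLMQY}.

\subsection{The organization of the paper}
Section 2 recalls the eigenvalue condition and proves the global and local recovery bounds; the main proof is in Section 2.2. Section 3 treats the proximal gradient method.

\section{Global and local recovery bounds}
In this section $b=A\bar x$, the set $\cS$ indexes the nonzero groups of $\bar x$, and $S:=|\cS|\ge1$. For $\cJ\subseteq\{1,\dots,r\}$, we write $\cJ^c$ for its complement and $x_{\cG_\cJ}$ for the subvector formed by the groups in $\cJ$. A group of a vector is \emph{active} if none of its components vanishes. The level set
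\[
{\rm lev}_F(\bar x):=\{x\in\R^n:F(x)\le F(\bar x)\}
\]
contains all global minima of \eqref{eq-P}.

\subsection{Group restricted eigenvalue condition}
For an integer $N\ge0$, let $\cJ(x;N)$ index the $N$ largest of the numbers $\|x_{\cG_i}\|_p$ with $i\in\cJ^c$ (all of them, if there are fewer than $N$). The following definition is from \cite{HLMQY}, where $N\ge S$ is assumed.

\begin{definition}\label{def-GREC}
The matrix $A$ satisfies the $(p,q)$-{\rm GREC}$(S,N)$ if the number
\[
\phi_{p,q}(S,N):=\inf\left\{\frac{\|Ax\|_2}{\|x_{\cG_\cN}\|_{p,2}}:
\begin{array}{l}
x\ne0,\ \ |\cJ|\le S,\ \ \cN=\cJ\cup\cJ(x;N),\\[2pt]
\|x_{\cG_{\cJ^c}}\|_{p,q}\le\|x_{\cG_\cJ}\|_{p,q}
\end{array}\right\}
\]
is positive.
\end{definition}

Since $\cJ\subseteq\cN$, the definition gives, whenever $|\cJ|\le S$,
\begin{equation}\label{eq-RE}
\|x_{\cG_{\cJ^c}}\|_{p,q}\le\|x_{\cG_\cJ}\|_{p,q}
\quad\Longrightarrow\quad
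\phi_{p,q}(S,N)\,\|x_{\cG_\cJ}\|_{p,2}\le\|Ax\|_2 .
\end{equation}
This is the only consequence of the condition that we use.

\subsection{Global recovery bound}
We now state and prove the main result. The setting of \cite{HLMQY} is the case $N=S$; the choice $N=0$ gives the strongest conclusion.

\begin{theorem}\label{thm-global}
Let $0<q\le1\le p\le2$ and $N\ge0$, and suppose that $\phi:=\phi_{p,q}(S,N)>0$. Then every $x^*\in{\rm lev}_F(\bar x)$ satisfies
\begin{equation}\label{eq-global}
\|x^*-\bar x\|_2^2\le\|x^*-\bar x\|_{p,2}^2\le\lambda^{\frac2{2-q}}S\big/\phi^{\frac4{2-q}}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds because $p\le2$. Define $\rho>0$ by $\phi^2\rho^2=\lambda\rho^q$, and put
\[
h:=x^*-\bar x,\qquad a_i:=\|h_{\cG_i}\|_p/\rho\quad(i=1,\dots,r).
\]
The second inequality then reads $\|a\|_2^2\le S$. Let $\cJ$ index $S$ largest entries of $a$.

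Membership in the level set means that
$\|Ah\|_2^2\le\lambda\sum_{i}\big(\|\bar x_{\cG_i}\|_p^q-\|x^*_{\cG_i}\|_p^q\big)$.
For $i\notin\cS$ the $i$-th summand equals $-\|h_{\cG_i}\|_p^q$. For $i\in\cS$ it is at most $\|h_{\cG_i}\|_p^q$, by the triangle inequality and $(s+t)^q\le s^q+t^q$. Dividing by $\phi^2\rho^2=\lambda\rho^q$, we get
\begin{equation}\label{eq-basic}
\frac{\|Ah\|_2^2}{\phi^2\rho^2}
\le\sum_{i\in\cS}a_i^q-\sum_{i\notin\cS}a_i^q
\le\sum_{i\in\cJ}a_i^q-\sum_{i\notin\cJ}a_i^q .
\end{equation}
In particular the right-hand side is nonnegative, so \eqref{eq-RE} applies to $h$ and $\cJ$. It bounds the left-hand side from below by $\sum_{i\in\cJ}a_i^2$, whence
\begin{equation}\label{eq-key}
\sum_{i\in\cJ}a_i^2+\sum_{i\notin\cJ}a_i^q\le\sum_{i\in\cJ}a_i^q .
\end{equation}
By \eqref{eq-key}, the entries in $\cJ$ cannot all exceed $1$. As they are the largest entries, every $i\notin\cJ$ has $a_i\le1$, and so $a_i^2\le a_i^q$. Now \eqref{eq-key} and H\"older's inequality give
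\begin{equation}\label{eq-end}
\|a\|_2^2\le\sum_{i\in\cJ}a_i^q\le S^{1-q/2}\|a\|_2^q ,
\end{equation}
and therefore $\|a\|_2^2\le S$.
\end{proof}

To compare with \eqref{eq-old}, note that $2^{-K}\le q/2$, so that $\theta\ge\frac{q-2}{q}+\frac2q=1$. Hence, for $N=S$, the right-hand side of \eqref{eq-global} is at most half that of \eqref{eq-old}. This proves \cite[Theorem 2.1]{HLMQY} in full. The oracle inequality of \cite[Proposition 2.2]{HLMQY} follows as well, with its exponent $\frac{2(1-2^{-K})}{2-q}\ge1$ on $S$ replaced by $1$.

\begin{corollary}\label{cor-oracle}
Under the assumptions of Theorem \ref{thm-global},
\begin{equation}\label{eq-oracle}
\|Ax^*-A\bar x\|_2^2+\lambda\|x^*_{\cG_{\cS^c}}\|_{p,q}^q\le\lambda^{\frac2{2-q}}S\big/\phi^{\frac{2q}{2-q}}.
\end{equation}
\end{corollary}

\begin{proof}
By the first inequality of \eqref{eq-basic}, the left-hand side is at most $\lambda\rho^q\sum_{i\in\cS}a_i^q$. Moreover $\sum_{i\in\cS}a_i^q\le\sum_{i\in\cJ}a_i^q\le S$, by \eqref{eq-end} and $\|a\|_2^2\le S$.
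\end{proof}

The restriction $p\le2$ was used only for the first inequality of \eqref{eq-global}. The next example shows that neither \eqref{eq-global} nor \eqref{eq-oracle} can be improved as a bound over the level set in terms of $\lambda$, $S$ and $\phi$.

\begin{example}
Let all groups be singletons, let $n\ge S$, and let $A=cI$ with $c>0$. Then $\phi_{p,q}(S,N)=c$ for every $N$. Let $\bar x$ have $S$ components equal to $\rho=(\lambda/c^2)^{\frac1{2-q}}$ and all others zero. Since
\[
F(0)=c^2\rho^2S=\lambda\rho^qS=F(\bar x),
\]
the point $x^*=0$ lies in ${\rm lev}_F(\bar x)$. It gives equality in both \eqref{eq-global} and \eqref{eq-oracle}.
\end{example}

\subsection{Local recovery bound}
For $q<1$ and small $\lambda$, there are local minima whose squared error has the better order $\lambda^2$. The following statement is \cite[Theorem 2.2]{HLMQY}. We use the implicit function theorem as in that paper. The zero groups are handled through the infinite slope of $t^q$ at the origin, as in \cite[Theorem 2]{ZLX} for the problem without groups.

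\begin{theorem}\label{thm-local}
Let $0<q<1\le p$. Suppose that each nonzero group of $\bar x$ is active, and that the submatrix $B$ of $A$ formed by the columns in these groups has full column rank. Then there are $\kappa>0$ and a smooth path $x^*(\lambda)$, $0<\lambda<\kappa$, of local minima of \eqref{eq-P} such that
\[
\|x^*(\lambda)-\bar x\|_2^2\le\lambda^2q^2S\,\|(B^\top B)^{-1}\|_2^2\,
\max_{i\in\cS}\Big(\|\bar x_{\cG_i}\|_p^{2(q-p)}\sum_{j\in\cG_i}|\bar x_j|^{2p-2}\Big).
\]
\end{theorem}

\begin{proof}
Write $x=(y,u)$, where $y$ collects the groups in $\cS$, so that $\bar x=(\bar y,0)$. The function $\psi(y):=\|y\|_{p,q}^q$ is smooth near $\bar y$, and
\begin{equation}\label{eq-grad}
\|\nabla\psi(\bar y)\|_2^2=q^2\sum_{i\in\cS}\|\bar x_{\cG_i}\|_p^{2(q-p)}\sum_{j\in\cG_i}|\bar x_j|^{2p-2}>0.
\end{equation}
As $B^\top B\succ0$, the implicit function theorem provides a smooth curve $y(\lambda)$ with $y(0)=\bar y$ and
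\[
2B^\top B(y(\lambda)-\bar y)+\lambda\nabla\psi(y(\lambda))=0 .
\]
For small $\lambda>0$, continuity gives $\|\nabla\psi(y(\lambda))\|_2\le2\|\nabla\psi(\bar y)\|_2$, and thus
\[
\|y(\lambda)-\bar y\|_2\le\lambda\|(B^\top B)^{-1}\|_2\,\|\nabla\psi(\bar y)\|_2 .
\]
In view of \eqref{eq-grad}, the point $x^*(\lambda):=(y(\lambda),0)$ obeys the stated bound.

For small $\lambda>0$ we also have $2B^\top B+\lambda\nabla^2\psi(y(\lambda))\succ0$, so $y(\lambda)$ is a local minimum of $F(\cdot,0)$. Let $L$ be a Lipschitz constant of $x\mapsto\|Ax-b\|_2^2$ near $x^*(\lambda)$ for the norm $\|\cdot\|_{p,1}$. Since $q<1$, all $(y,u)$ close enough to $x^*(\lambda)$ satisfy
\[
F(y,u)\ge F(y,0)+\sum_{i\notin\cS}\big(\lambda\|u_{\cG_i}\|_p^q-L\|u_{\cG_i}\|_p\big)\ge F(y,0)\ge F(x^*(\lambda)).\qedhere
\]
\end{proof}

\section{Proximal gradient method}
In this section $p=1$, $0<q<1$, and $b\in\R^m$ is arbitrary. From any $x^0\in\R^n$, and with a stepsize $0<v<\frac12\|A\|_2^{-2}$, the proximal gradient method computes
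\begin{equation}\label{eq-PGM}
z^k=x^k-2vA^\top(Ax^k-b),\qquad
x^{k+1}\in\mathop{\rm Argmin}_{x\in\R^n}\Big\{\lambda\|x\|_{1,q}^q+\frac1{2v}\|x-z^k\|_2^2\Big\}.
\end{equation}

Convergence of the iterates is an instance of the following general result \cite[Theorem 5.1]{ABS}; see also \cite{BST}. Let $f:\R^n\to\R$ have an $L$-Lipschitz gradient, let $\varphi:\R^n\to\R$ be continuous, let both be bounded below, and let $f+\varphi$ have the Kurdyka--{\L}ojasiewicz property. Then every bounded proximal gradient sequence for $f+\varphi$ with a fixed stepsize in $(0,1/L)$ converges to a critical point, that is, to a zero of the limiting subdifferential.

In our case $L=2\|A\|_2^2$. The function $F$ has the Kurdyka--{\L}ojasiewicz property because it is definable in the o-minimal real exponential field \cite{BDLS,Wilkie}. The iterates are bounded because $F$ is coercive and, for $v<1/L$, the values $F(x^k)$ do not increase. Thus $\{x^k\}$ converges to a critical point $x^*$ of \eqref{eq-P}, and it remains to find the rate.

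\subsection{Linear convergence rate}
Suppose that $x^*\ne0$ and that its nonzero groups, indexed by $\cI$, are active. Write $x^*=(y^*,0)$, where $y^*$ collects these groups, and let $B$ consist of the corresponding columns of $A$. For $i\in\cI$, let $s_i$ be the vector that agrees with ${\rm sign}(y^*)$ on $\cG_i$ and vanishes elsewhere. Near $y^*$, the restriction of $F$ is the smooth function
\[
g(y):=F(y,0)=\|By-b\|_2^2+\lambda\sum_{i\in\cI}\langle s_i,y\rangle^q .
\]
There its gradient takes values in the subspace
\[
V:={\rm range}(B^\top)+{\rm span}\{s_i:i\in\cI\}.
\]
The next lemma shows that a local minimum is nondegenerate along $V$. The use of the fourth derivative comes from \cite[Lemma 3.2]{HLMQY}; see also \cite[Theorem 3.2]{HLMY}.

\begin{lemma}\label{lem-H}
If $y^*$ is a local minimum of $g$, then $\langle\nabla^2g(y^*)w,w\rangle>0$ for all $w\in V\setminus\{0\}$.
\end{lemma}

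\begin{proof}
Put $\gamma(t):=g(y^*+tw)$; we must show that $\gamma''(0)>0$. If $\langle s_i,w\rangle=0$ for all $i$, then $Bw\ne0$, because $w$ is not orthogonal to $V$. In this case $\gamma''(0)=2\|Bw\|_2^2>0$. Otherwise
\[
\gamma^{(4)}(0)=\lambda q(q-1)(q-2)(q-3)\sum_{i\in\cI}\langle s_i,y^*\rangle^{q-4}\langle s_i,w\rangle^4<0,
\]
and $\gamma''(0)>0$ is forced by
\[
0\le\gamma(t)+\gamma(-t)-2\gamma(0)=\gamma''(0)t^2+\tfrac1{12}\gamma^{(4)}(0)t^4+o(t^4)\qquad(t\to0).\qedhere
\]
\end{proof}

We can now prove the rate asserted in \cite[Theorem 3.2]{HLMQY}. As in the surrogate functional approach of \cite{DDD}, we read \eqref{eq-PGM} as a proximal point step in a modified Euclidean norm. Without groups, support identification followed by a contraction estimate appears in \cite[Theorem 3]{ZLX}, under additional restrictions on $\lambda$ and the stepsize.

\begin{theorem}\label{thm-rate}
Let $\{x^k\}$ be generated by \eqref{eq-PGM}. Suppose that its limit $x^*$ is a local minimum of \eqref{eq-P} whose nonzero groups are active. Then there are $C>0$ and $\eta\in(0,1)$ such that, for all large $k$,
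\[
\|x^k-x^*\|_2\le C\eta^k\qquad\text{and}\qquad F(x^k)-F(x^*)\le C\eta^k .
\]
\end{theorem}

\begin{proof}
If $x_j^{k+1}\ne0$ with $j\in\cG_i$, then optimality in the variable $x_j$ in \eqref{eq-PGM} gives
\[
v\lambda q\,\|x^{k+1}_{\cG_i}\|_1^{q-1}=|z_j^k-x_j^{k+1}| .
\]
The right-hand side is bounded in $k$ and $q<1$, so the nonzero groups of the iterates stay away from zero. Hence each zero group of $x^*$ is eventually a zero group of $x^k$. This settles the case $x^*=0$. Otherwise, let $k$ be large from now on, so that $x^k=(y^k,0)$ with $y^k$ near $y^*$.

Set $Q:=I-2vB^\top B\succ0$ and $\|w\|_Q:=\langle Qw,w\rangle^{1/2}$. Optimality in the variable $y$ in \eqref{eq-PGM} reads
\begin{equation}\label{eq-step}
Q(y^k-y^{k+1})=v\nabla g(y^{k+1}).
\end{equation}
Both $\nabla g$ and $I-Q$ take values in $V$, so $y^k-y^{k+1}\in V$. Summing these differences shows that $e^k:=y^k-y^*\in V$. Since $\nabla g(y^*)=0$, Lemma \ref{lem-H} yields $\mu>0$ such that, for all large $k$,
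\[
\langle\nabla g(y^k),e^k\rangle=\langle\nabla^2g(y^*)e^k,e^k\rangle+o(\|e^k\|_2^2)\ge\mu\|e^k\|_Q^2 .
\]
Taking the inner product of \eqref{eq-step} with $e^{k+1}$, we obtain
\[
(1+v\mu)\|e^{k+1}\|_Q^2\le\langle Qe^k,e^{k+1}\rangle\le\|e^k\|_Q\|e^{k+1}\|_Q .
\]
This gives the first estimate with $\eta=(1+v\mu)^{-1}$. The second follows because $g$ is Lipschitz near $y^*$.
\end{proof}

In \cite[Lemma 3.2]{HLMQY}, the matrix $\nabla^2g(y^*)$ is claimed to be positive definite on the whole space. This is correct for singleton groups, where $V$ is the whole space. For larger groups the restriction to $V$ cannot be dropped, as the last example shows.

\begin{example}
Take a single group of size two, $A=(1,1)$, $b=2$ and $\lambda=1$, and let $\omega(t):=(t-2)^2+|t|^q$. Then $F(x)\ge\omega(x_1+x_2)$, with equality when $x_1,x_2\ge0$. Since $\omega(2)<4\le\omega(t)$ for $t\le0$, the function $\omega$ attains its minimum at some $t^*>0$. So $(t^*/2,t^*/2)$ is a global minimum of $F$ whose only group is active. Near this point $F$ is constant along the direction $(1,-1)$, and its Hessian is singular. Theorem \ref{thm-rate} still applies, with $V={\rm span}\{(1,1)^\top\}$.
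\end{example}

\end{document}
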